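\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\sq}[1]{\|#1\|_{\mathrm{sq}}}

\title[Singular-value gap of degenerate diffusions]{Singular-value gap of degenerate diffusions without H\"ormander's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

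\begin{document}

\begin{abstract}
Let $L=X_0+\sum_{i=1}^mX_i^2$ generate a diffusion on a closed manifold, and let $\mu$ be any invariant probability measure. Assume that the brackets involving a noise field generate a finitely generated module, as is automatic for real-analytic fields. We prove that $L$ has a positive singular-value gap in $L^2(\mu)$ if and only if $\mu$ satisfies the Poincar\'e inequality for $\sum_{i=0}^m|X_if|^2$, in which the drift is counted as one more noise. The main step is the inequality
\[
\|X_0f\|_{L^p(\mu)}+\sum_{i,j\ge1}\|X_iX_jf\|_{L^p(\mu)}\le C\big(\|Lf\|_{L^p(\mu)}+\|f\|_{L^p(\mu)}\big),\qquad 1<p<\infty .
\]
This is an estimate of Rothschild--Stein type for operators that need not be hypoelliptic, and for measures that may be singular or have vanishing density. Both statements fail for general smooth fields.

For smooth volume-preserving fields, with no finiteness assumption, we show that the gap is positive if the fields act ergodically and preserve no probability measure on the tangent hyperplanes that contain them. The converse holds when some orbit is open and no orbit has codimension above two.
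\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and motivation}
Let $M$ be a compact connected manifold without boundary and let $X_0,\dots,X_m$ be smooth vector fields on $M$. The Stratonovich equation
\[
d\phi_t=X_0(\phi_t)\,dt+\sqrt2\sum_{i=1}^mX_i(\phi_t)\circ dB^i_t,\qquad \phi_0=\mathrm{id},
\]
defines a flow of diffeomorphisms. The semigroup $P_tf=\E[f\circ\phi_t]$ has generator
\[
L=X_0+\sum_{i=1}^mX_i^2 .
\]
We call $X_0$ the drift and $X_1,\dots,X_m$ the noise fields. Let $\mu$ be an invariant probability measure of $(P_t)$ other than a point mass. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, drop the index when $p=2$, and let $L^2_0(\mu)$ be the space of centered functions. Since $P_t$ preserves $C^\infty(M)$, smooth functions form a core for $L$. For smooth real $f$, integrating $L(f^2)$ gives
\[
\cE(f):=-\langle f,Lf\rangle=\sum_{i=1}^m\|X_if\|^2 .
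\]

The \emph{singular-value gap} of $L$ is
\[
\gamma:=\inf\big\{\|Lf\|:\ f\in\Dom(L)\cap L^2_0(\mu),\ \|f\|=1\big\}.
\]
Chatterjee \cite{Cha23} showed that for finite chains it governs the convergence of empirical averages, and Xu \cite{Xu26} extended this to general Markov processes. Write $A_t=t^{-1}\int_0^tP_s\,ds$, and let $\mu_tg$ be the average of $g$ along a stationary path of length $t$. If $\gamma>0$, then by \cite[Proposition 1, Lemma 2, Corollary 1]{Xu26},
\begin{equation}\label{eq:xu}
\|A_tg\|\le\frac{2}{\gamma t}\|g\|,\qquad \Var_\mu(\mu_tg)\le\frac4{\gamma t}\|g\|^2,\qquad g\in L^2_0(\mu).
\end{equation}
If $\gamma=0$, then $\|A_tf-f\|\le t\|Lf\|$ shows that the worst-case variance over unit observables equals $1$ at all times. So the first thing to decide about a given diffusion is whether $\gamma$ is positive.

For jump processes with rates at most $q_{\max}$ this is a question about a reversible process. The gap $\gamma_s$ of the symmetrized generator satisfies
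\begin{equation}\label{eq:jump}
\gamma_s\le\gamma\le\sqrt{2q_{\max}\gamma_s};
\end{equation}
see \cite{Cha23,Xu26}. For diffusions the upper bound fails, because symmetrization discards the transport. The substitute offered in \cite{Xu26} is a sufficient condition, compactness of the resolvent, which is verified there for a hypoelliptic shear. The following family shows what this leaves undecided.

\begin{example}\label{ex:shear}
On $\T^2$ with Lebesgue measure, let
\[
L_k=\sin y\,\partial_x+(\sin^kx\,\partial_y)^2,\qquad k=0,1,2,\dots
\]
The case $k=0$ is the shear of \cite{Xu26}. For every $k$ we have $\gamma_s=0$. For every $k\ge1$ there are four fixed points, H\"ormander's condition fails at them, and the resolvent is not compact. We will see that $\gamma>0$ for $k=1$ and $\gamma=0$ for $k\ge2$.
\end{example}

We show that \eqref{eq:jump} does have an analog for diffusions, provided the drift is squared instead of discarded. Define
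\begin{equation}\label{eq:lambda}
\cD(f):=\sum_{i=0}^m\|X_if\|^2,\qquad
\lambda:=\inf\big\{\cD(f):\ f\in C^\infty(M),\ \Var_\mu(f)=1\big\}.
\end{equation}
The difficulty in comparing $\gamma$ with $\lambda$ is that $Lf$ might be small through a cancellation between $X_0f$ and $\sum_iX_i^2f$.

\subsection{Main results}
A \emph{word} is a finite string $\alpha$ in the letters $0,\dots,m$ whose first letter is not $0$. Its weight $|\alpha|$ counts each $0$ twice and each other letter once. Brackets are defined by $X_{\alpha i}:=[X_i,X_\alpha]$. Thus the fields $X_\alpha$ include the noise fields, but not $X_0$ itself.

\begin{definition}\label{def:finite}
The system has \emph{finite type} if there is $\ell\ge3$ such that every $X_\alpha$ with $|\alpha|\in\{\ell+1,\ell+2\}$ is a linear combination, with coefficients in $C^\infty(M)$, of the $X_\beta$ with $|\beta|\le\ell$.
\end{definition}

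All longer brackets are then such combinations too. This is the UFG condition of Kusuoka and Stroock \cite{KS87,Kus03}. It holds if the $X_\alpha$ span every tangent space, if their span has constant dimension, or if the fields generate a finite-dimensional Lie algebra. It also holds for \emph{every} real-analytic system: the ring of analytic germs is Noetherian, so the finitely many required relations hold near each point, and they can be glued by a partition of unity.

Constants $C$ may depend on $M$, $m$, $\ell$, the exponents, and upper bounds for the derivatives of the fields and of the coefficients in Definition \ref{def:finite}. They do not depend on $\mu$. Our first result excludes the cancellation described above.

\begin{theorem}\label{thm:cz}
Suppose that the system has finite type, and let $\mu$ be any invariant probability measure. For $1<p<\infty$ and $f\in C^\infty(M)$,
\begin{equation}\label{eq:cz}
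\|X_0f\|_p+\sum_{i,j=1}^m\|X_iX_jf\|_p\le C\big(\|Lf\|_p+\|f\|_p\big).
\end{equation}
For $p=2$ the zeroth-order term can be removed:
\begin{equation}\label{eq:cz2}
\|X_0f\|^2+\sum_{i,j=1}^m\|X_iX_jf\|^2\le C\big(\|Lf\|^2+\cE(f)\big).
\end{equation}
\end{theorem}

Call the system \emph{conservative} if $\mu$ has a smooth positive density and is preserved by the flow of each $X_i$. In that case fix a Riemannian metric with volume $\mu$, and define the Cheeger constant of the fields by
\[
\Per(S):=\sum_{i=0}^m\int_{\partial S}|\langle X_i,n\rangle|\,d\sigma,\qquad
\xi:=\inf_{0<\mu(S)\le1/2}\frac{\Per(S)}{\mu(S)},
\]
where $S$ ranges over open sets with smooth boundary and $n$ is the unit normal.

\begin{theorem}\label{thm:gap}
Suppose that the system has finite type, and let $\mu$ be any invariant probability measure other than a point mass.
\begin{enumerate}
\item[(i)] We have $\gamma>0$ if and only if $\lambda>0$. More precisely,
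\[
C^{-1}\min(\lambda,\sqrt\lambda)\le\gamma\le C\max(\lambda,\sqrt\lambda).
\]
\item[(ii)] The norm of $P_t$ on $L^2_0(\mu)$ decays exponentially if and only if there is $K<\infty$ such that $\Var_\mu(f)\le K\sum_{|\alpha|\le\ell}\|X_\alpha f\|^2$ for all smooth $f$.
\item[(iii)] If the system is conservative, then $C^{-1}\min(\xi,\xi^2)\le\gamma\le C\max(\xi,\xi^2)$.
\end{enumerate}
\end{theorem}

For a conservative system, $\lambda$ is the spectral gap of the reversible generator $\sum_{i=0}^mX_i^2$. In particular, for analytic conservative fields, the uniform convergence of empirical averages does not depend on which of the fields is used as the drift.

Our last theorem gives a dynamical test that needs no finiteness assumption. Let $G$ be the group generated by the flows of the constant-coefficient linear combinations of $X_0,\dots,X_m$, and put
\[
E_x:=\operatorname{span}\{(\phi_*X_i)(x):\ \phi\in G,\ 0\le i\le m\}\subset T_xM .
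\]
This is the tangent space to the orbit of $x$ \cite{Sus73}, and it contains the values at $x$ of all brackets. A conservative system is \emph{ergodic} if the only $G$-invariant elements of $L^2(\mu)$ are the constants.

\begin{definition}
The group $G$ acts by differentials on the bundle of pairs $(x,F)$, where $F$ is a hyperplane in $T_xM$. A \emph{trapped measure} is a $G$-invariant probability measure on this bundle that is carried by the pairs with $X_0(x),\dots,X_m(x)\in F$.
\end{definition}

\begin{theorem}\label{thm:dyn}
Consider a smooth conservative system, not necessarily of finite type.
\begin{enumerate}
\item[(i)] If it is ergodic and has no trapped measure, then $\gamma>0$.
\item[(ii)] Suppose that $E_x=T_xM$ for some $x$, and that $E_x$ has codimension at most two for all $x$. If $\gamma>0$, then the system is ergodic and has no trapped measure.
\end{enumerate}
\end{theorem}

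The codimension bound is automatic on surfaces, and on three-manifolds when the fields have no common zero. Applying the theorem to both $L$ and $\sum_{i=0}^mX_i^2$ shows that, under the hypotheses of (ii), we again have $\gamma>0$ if and only if $\lambda>0$.

Finite type cannot be dropped from Theorem \ref{thm:cz} or Theorem \ref{thm:gap}(i), and two cannot be replaced by three in Theorem \ref{thm:dyn}(ii). Our counterexample without finite type is not conservative. We do not know whether $\gamma>0$ and $\lambda>0$ are equivalent for all smooth conservative systems.

\subsubsection{Outline}
Sections \ref{sec:cz}, \ref{sec:gap} and \ref{sec:dyn} prove Theorems \ref{thm:cz}, \ref{thm:gap} and \ref{thm:dyn}. Section \ref{sec:app} derives a Poincar\'e inequality for hypoelliptic steady states, settles Example \ref{ex:shear}, treats an operator that is nowhere hypoelliptic, and gives the two counterexamples. The appendix proves the smoothing estimate that we take from Malliavin calculus.

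\subsection{Related literature}
We start from \cite{Cha23,Xu26}. Eberle and L\"orler \cite{EL26} identify $\gamma^{-1}$ with the relaxation time of the time-averaged semigroup, and the inverse gap of the two-point motion with that of the semigroup itself. Hypocoercivity theory \cite{Vil09,DMS15} derives exponential decay from a Poincar\'e inequality under structural conditions, which are usually checked with an explicit $\mu$. The long-time behavior of finite-type diffusions is studied in \cite{CO16,CCDO21} under an additional ``obtuse angle'' condition on the brackets. Theorem \ref{thm:gap} is an equivalence, and parts (i) and (ii) use nothing about $\mu$ but its invariance.

For Lebesgue measure and under H\"ormander's condition, \eqref{eq:cz} is due to Rothschild and Stein \cite{RS76}. Singular integrals adapted to finitely generated families of vector fields are developed in \cite{Str14}, again for Lebesgue measure. These theories rest on volume doubling, which an invariant measure need not satisfy. With respect to the invariant measure, second-order estimates are known for nondegenerate Ornstein--Uhlenbeck operators in $L^p$ \cite{MPRS02} and for degenerate ones in $L^2$ \cite{FL06}. The latter paper, like ours, passes from smoothing estimates to maximal regularity; it does so by interpolating Gaussian Sobolev spaces. We use the square function of $L$ and the ergodic maximal theorem, which are available for every invariant measure.

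Several tools are borrowed. Lemma \ref{lem:ks} is due to Kusuoka and Stroock \cite{KS87,Kus03}, and Lemma \ref{lem:max} is the ergodic version of a vector-valued inequality of Stein \cite{Ste70}. Theorem \ref{thm:gap}(ii) uses the familiar pairing of a Poincar\'e inequality with a reverse one, and (iii) follows Ledoux's proof of Buser's inequality \cite{Led94}.

The proof of Theorem \ref{thm:dyn}(i) uses defect measures \cite{Ger91} as Lebeau did for damped waves \cite{Leb96}. Invariant measures on projective space are a classical obstruction to spectral gaps of toral automorphism groups \cite{Bur91}. For random diffeomorphisms, DeWitt and Dolgopyat \cite{DD25} obtain essential spectral gaps on Sobolev spaces from expansion of covectors.

\section{The generator controls drift and noise separately}\label{sec:cz}
In this section and the next, the system has finite type and functions are real. A \emph{monomial of weight $w$} is a nonempty product $W=X_{\alpha_1}\cdots X_{\alpha_k}$ with $|\alpha_j|\le\ell$ and $\sum_j|\alpha_j|=w$.

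\subsection{Pointwise smoothing}
\begin{lemma}[Kusuoka--Stroock]\label{lem:ks}
Let $W$ be a monomial of weight $w$ and let $q>1$. For smooth $f$ and $0<t\le1$, everywhere on $M$,
\begin{equation}\label{eq:ks}
|WP_tf|+|P_tWf|\le Ct^{-w/2}\big(P_t|f|^q\big)^{1/q}.
\end{equation}
Moreover, for $|\alpha|\le\ell$ and $0\le t\le T$,
\begin{equation}\label{eq:comm}
|X_\alpha P_tf|^2\le C_T\sum_{|\beta|\le\ell}P_t|X_\beta f|^2 .
\end{equation}
\end{lemma}

The usual references work on Euclidean space, so a proof is included in Appendix \ref{app}. By approximation, \eqref{eq:ks} holds for $f\in C^k$ when $W$ has $k$ factors. Applying it at $x$ to $f-P_1f(x)$ with $q=2$, and integrating in $x$, we get
\begin{equation}\label{eq:reverse}
\|WP_1f\|^2\le C\big(\|f\|^2-\|P_1f\|^2\big).
\end{equation}

For $W=X_iX_j$ the singularity in \eqref{eq:ks} is $t^{-1}$. Integrating in time therefore misses \eqref{eq:cz} by a logarithm. We remove it by showing that different time scales are almost orthogonal.

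\subsection{Square functions}
Fix $1<p<\infty$ and $1<q<\min(p,2)$. The norms of $P_r$ on $C^j(M)$ grow at most exponentially in $r$. Choose $\kappa\ge1$ so that $Q_r:=e^{-\kappa r}P_r$ has norm at most $Ce^{-r}$ on $C^j(M)$ for $j\le4$. Put
\[
H:=\kappa-L,\qquad J_s:=(1+sH)^{-1},\qquad \Psi_s:=sHJ_s^4=J_s^3-J_s^4 .
\]
Then
\begin{equation}\label{eq:J}
J_s^N=\frac1{(N-1)!}\int_0^\infty r^{N-1}e^{-r}Q_{sr}\,dr ,
\end{equation}
and $J_s$ has norm at most $C/(1+s)$ on $C^4(M)$. For a family of functions $(u_t)_{t>0}$, write
\[
\sq{u_t}:=\Big\|\Big(\int_0^\infty|u_t|^2\,\frac{dt}t\Big)^{1/2}\Big\|_p .
\]

We use the following standard fact. If $H$ is invertible and $-H$ generates a strongly continuous semigroup of positive contractions on an $L^p$ space, then $H$ has a bounded $H^\infty$ calculus on each sector of half-angle greater than $\pi/2$ \cite{CW77,Duo90}. By \cite[Section 6]{CDMY96}, applied to the function $z/(1+z)^4$, it follows that
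\begin{equation}\label{eq:square}
C_p^{-1}\|g\|_p\le\sq{\Psi_tg}\le C_p\|g\|_p .
\end{equation}
Neither symmetry nor analyticity of the semigroup is required.

We will dominate operators at time scale $s$ by the monotone averages
\[
\cR_sh:=\big(R_s|h|^q\big)^{1/q},\qquad R_s:=\int_0^\infty\tfrac12e^{-r/2}P_{sr}\,dr .
\]

\begin{lemma}\label{lem:max}
For every measurable family $(u_t)$, we have $\sq{\cR_tu_t}\le C\sq{u_t}$.
\end{lemma}
\begin{proof}
Put $a=p/q$ and $b=2/q$, both in $(1,\infty)$. We must show that $(v_t)\mapsto(R_tv_t)$ is bounded on $L^a(\mu;L^b(dt/t))$.

Both $P_t$ and its adjoint $P_t^*$ are positive, fix the constants and preserve $\mu$. The operators $R_t$ and $R_t^*$ are averages of their Ces\`aro means. By the Hopf--Dunford--Schwartz maximal theorem, $h\mapsto\sup_tR_t|h|$ and $h\mapsto\sup_tR^*_t|h|$ are bounded on $L^r(\mu)$ for $1<r\le\infty$.

Suppose $a\ge b$, and let $h\ge0$ have norm one in the dual of $L^{a/b}(\mu)$. By Jensen's inequality,
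\[
\int h\int_0^\infty|R_tv_t|^b\,\frac{dt}t\,d\mu
\le\int\sup_tR_t^*h\int_0^\infty|v_t|^b\,\frac{dt}t\,d\mu
\le C\Big\|\int_0^\infty|v_t|^b\,\frac{dt}t\Big\|_{a/b}.
\]
This proves the claim for $a\ge b$. If $a<b$, the same argument applies to $R_t^*$ with the conjugate exponents $a'>b'$, and we conclude by duality.
\end{proof}

\subsection{Almost orthogonality}
\begin{lemma}\label{lem:orth}
Let $V=X_iX_j$ with $i,j\ge1$. For $h\in C^4(M)$ and $s,t>0$, everywhere on $M$,
\[
\big|\Psi_t\,V\,sJ_s^4h\big|\le C\min\Big(\frac st,\frac ts\Big)\,\cR_t\cR_sh .
\]
\end{lemma}
\begin{proof}
With $Q_r$ in place of $P_r$, the bound \eqref{eq:ks} holds for all $r>0$. Indeed, for $r>1$ we factor off $P_1$, apply Jensen's inequality to $P_{r-1}$, and use $e^{-\kappa r}\le Cr^{-w/2}$. Insert this bound into \eqref{eq:J}. If $N\ge1+w/2$, then $r^{N-1-w/2}e^{-r}\le Ce^{-r/2}$, and Jensen's inequality gives
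\begin{equation}\label{eq:res}
|WJ_s^Nu|+|J_s^NWu|\le Cs^{-w/2}\,\cR_su,\qquad |J_s^Nu|\le C\,\cR_su .
\end{equation}

For the factor $s/t$, let $\Psi_t=J_t^3-J_t^4$ absorb $V$, which has weight two:
\[
|\Psi_tV\,sJ_s^4h|\le Ct^{-1}\cR_t(sJ_s^4h)\le C\,\frac st\,\cR_t\cR_sh .
\]

For the factor $t/s$, write $\Psi_t=tJ_t^4H$ and $HV=VH-[L,V]$. The commutator
\[
[L,V]=X_{i0}X_j+X_iX_{j0}+\sum_{k=1}^m\big(X_k^2V-VX_k^2\big)
\]
contains the drift only inside brackets, so it is a combination of monomials of weight four. By \eqref{eq:res},
\[
|HV\,sJ_s^4h|\le\big|V(J_s^3-J_s^4)h\big|+s\,\big|[L,V]J_s^4h\big|\le Cs^{-1}\cR_sh .
\]
Applying $tJ_t^4$ and using \eqref{eq:res} once more finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cz}]
Since $X_0=L-\sum_iX_i^2$, it suffices to bound $Vf$ for $V=X_iX_j$. We use the reproducing formula
\[
f=c_0\int_0^\infty\Psi_s^2f\,\frac{ds}s,\qquad c_0^{-1}=\int_0^\infty\frac{s\,ds}{(1+s)^8}.
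\]
The integral converges in $C^4(M)$, because $\Psi_s^2f=s^2J_s^8H^2f$ has norm $O(s^2(1+s)^{-8})$ there. Put $h_s:=\Psi_sHf\in C^4(M)$, so that $\Psi_s^2f=sJ_s^4h_s$. Lemma \ref{lem:orth} and the substitution $s=\theta t$ give
\[
|\Psi_tVf|\le C\int_0^\infty\min(\theta,\theta^{-1})\,\cR_t\cR_{\theta t}h_{\theta t}\,\frac{d\theta}\theta .
\]
Take the norm $\sq{\cdot}$. By Minkowski's inequality, two applications of Lemma \ref{lem:max}, and the dilation invariance of $dt/t$,
\[
\sq{\Psi_tVf}\le C\sq{h_t}=C\sq{\Psi_tHf}.
\]
Now \eqref{eq:square} yields $\|Vf\|_p\le C\|Hf\|_p$, which proves \eqref{eq:cz}.

Let $p=2$. The function $u=f-P_1f$ satisfies $\|u\|\le\|Lf\|$ and $\|Lu\|\le2\|Lf\|$. Hence $\|Vu\|\le C\|Lf\|$ by \eqref{eq:cz}. By \eqref{eq:reverse},
\[
\|VP_1f\|^2\le C\big(\|f\|^2-\|P_1f\|^2\big)=2C\int_0^1\cE(P_sf)\,ds .
\]
Finally, $\sqrt\cE$ is a seminorm and $P_sf=f+\int_0^sP_rLf\,dr$. So for $s\le1$,
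\[
\cE(P_sf)\le2\cE(f)+2\int_0^1\cE(P_rLf)\,dr\le2\cE(f)+\|Lf\|^2 .
\]
This proves \eqref{eq:cz2}.
\end{proof}

\section{Relation to Poincar\'e and Cheeger constants}\label{sec:gap}

\subsection{Convergence of empirical averages}
\begin{proof}[Proof of Theorem \ref{thm:gap}(i)]
Let $f$ be smooth and centered, with $\|f\|=1$. Then $\cE(f)\le\|Lf\|$, so \eqref{eq:cz2} gives
\[
\lambda\le\|X_0f\|^2+\cE(f)\le C\big(\|Lf\|^2+\|Lf\|\big).
\]
Thus $\lambda\le C(\gamma^2+\gamma)$, which is the lower bound on $\gamma$.

For the upper bound, write
\begin{equation}\label{eq:duhamel}
P_tf-f=\int_0^t\Big(P_sX_0f+\sum_{i=1}^mP_sX_i(X_if)\Big)\,ds .
\end{equation}
By \eqref{eq:ks}, $\|P_sX_ig\|\le Cs^{-1/2}\|g\|$ for $s\le1$. Hence $\|P_tf-f\|\le C_1\sqrt{t\,\cD(f)}$ for $t\le1$. Choose $t=\min\{1,(4C_1^2\cD(f))^{-1}\}$. Then $\|A_tf\|\ge1/2$, and therefore
\[
\frac\gamma2\le\|LA_tf\|=\frac{\|P_tf-f\|}t\le C_1\sqrt{\cD(f)/t}\le C\max\big(\cD(f),\sqrt{\cD(f)}\big).
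\]
Take the infimum over $f$.
\end{proof}

\subsection{Decay of the semigroup}
\begin{proof}[Proof of Theorem \ref{thm:gap}(ii)]
Let $f$ be smooth and centered. If the stated inequality holds, apply it to $P_1f$ and use \eqref{eq:reverse}:
\[
\|P_1f\|^2\le CK\big(\|f\|^2-\|P_1f\|^2\big).
\]
So $P_1$ has norm less than one on $L^2_0(\mu)$. Conversely, suppose that $P_T$ has norm at most $1/2$ on this space. By \eqref{eq:comm},
\[
\tfrac34\|f\|^2\le\|f\|^2-\|P_Tf\|^2=2\int_0^T\cE(P_tf)\,dt\le C_T'\sum_{|\beta|\le\ell}\|X_\beta f\|^2 .\qedhere
\]
\end{proof}

\subsection{Isoperimetry}
\begin{proof}[Proof of Theorem \ref{thm:gap}(iii)]
The coarea formula reads $\sum_{i=0}^m\|X_iu\|_1=\int\Per(\{u>r\})\,dr$. Let $f$ be smooth with median zero, and apply the formula to $f_+^2$ and $f_-^2$. We obtain
\[
\xi\|f\|^2\le2\sum_{i=0}^m\|fX_if\|_1\le2\sqrt{(m+1)\cD(f)}\,\|f\| .
\]
Hence $\lambda\ge\xi^2/(4m+4)$, and the lower bound follows from (i).

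For the upper bound we may assume $\gamma>0$. The adjoint semigroup has generator $-X_0+\sum_iX_i^2$, which also has finite type. So \eqref{eq:ks} gives $\|X_iP_s^*h\|_\infty\le Cs^{-1/2}\|h\|_\infty$ for $s\le1$ and $i\ge1$. By duality and contractivity, $\|P_sX_ig\|_1\le C(1+s^{-1/2})\|g\|_1$ for all $s>0$. Apply \eqref{eq:duhamel} to smooth functions of the signed distance to $\partial S$ that approximate $\mathbf 1_S$. In the limit,
\[
\|P_t\mathbf 1_S-\mathbf 1_S\|_1\le C(t+\sqrt t)\Per(S).
\]
Let $\mu(S)\le1/2$, $g=\mathbf 1_S-\mu(S)$ and $T=4/\gamma$. By \eqref{eq:xu},
\[
\frac{\mu(S)}4\le\frac{\|g\|^2}2\le\langle g,g-A_Tg\rangle\le C(T+\sqrt T)\Per(S).
\]
Thus $\xi\ge C^{-1}\min(\gamma,\sqrt\gamma)$, as required.
\end{proof}

\section{Relation to invariant hyperplanes}\label{sec:dyn}
In this section the system is smooth and conservative, so each $X_i$ is skew-symmetric in $L^2(\mu)$. Invariance of a measure under the flow of a vector field is a linear condition on the field. It follows that $G$-invariance of a function, or of a measure on a bundle of subspaces of $TM$, need only be checked for the flows of $X_0,\dots,X_m$.

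\subsection{A vanishing gap produces a trapped measure}
\begin{proof}[Proof of Theorem \ref{thm:dyn}(i)]
Suppose that the system is ergodic and $\gamma=0$. Choose smooth centered $f_n$ with $\|f_n\|=1$ and $\|Lf_n\|\to0$. Then $\|X_if_n\|\to0$ for $i\ge1$. Any weak limit of $(f_n)$ is annihilated, as a distribution, by $L$ and by $X_1,\dots,X_m$, and hence by $X_0$. It is therefore constant, and so it is zero. Thus $f_n\to0$ weakly.

By \cite{Ger91}, along a subsequence there is a probability measure $\hat\nu$ on the cosphere bundle such that
\[
\langle f_n,Bf_n\rangle\to\int\sigma(B)\,d\hat\nu
\]
for every classical pseudodifferential operator $B$ of order zero, with principal symbol $\sigma(B)$. We claim that for all such $B$,
\begin{equation}\label{eq:defect}
\langle X_if_n,Bf_n\rangle\to0,\qquad 0\le i\le m .
\end{equation}
This is clear for $i\ge1$. For $i=0$ it follows from
\[
\langle X_0f_n,Bf_n\rangle=\langle Lf_n,Bf_n\rangle+\sum_{i=1}^m\big\langle X_if_n,\ BX_if_n+[X_i,B]f_n\big\rangle ,
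\]
since $B$ and $[X_i,B]$ are bounded on $L^2(\mu)$.

Take $B=(1-\Delta)^{-1}X_i$ in \eqref{eq:defect}, where $\Delta$ is the Laplace--Beltrami operator. This gives $\int\zeta(X_i)^2\,d\hat\nu(x,\zeta)=0$. So $\ker\zeta$ contains all the fields, for $\hat\nu$-almost every $(x,\zeta)$. Next, for any $B$ of order zero, \eqref{eq:defect} gives
\[
\langle f_n,[X_i,B]f_n\rangle=-\langle X_if_n,Bf_n\rangle-\langle B^*f_n,X_if_n\rangle\to0 .
\]
The principal symbol of $[X_i,B]$ is the derivative of $\sigma(B)$ along the lift of $X_i$ to the cosphere bundle. Hence $\hat\nu$ is invariant under every lifted flow. Its image under $(x,\zeta)\mapsto(x,\ker\zeta)$ is a trapped measure.
\end{proof}

\subsection{A trapped measure produces slow observables}
The idea is to thicken the projection of a trapped measure into an almost invariant density. We first show that only the thickening transverse to the orbits matters. Norms of measures are total variation norms.

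Let $\nu$ be a $G$-invariant probability measure on $M$. Let $\mathcal M$ be the space of finite signed measures on $TM$ that are absolutely continuous with respect to $\nu(dx)\,dv$. Let $T_r$ be the pushforward under $(x,v)\mapsto\exp_x(rv)$, and let $\pi(x,v)=(x,v+E_x)$.

\begin{lemma}\label{lem:flat}
For $\eta\in\mathcal M$, we have $N(\eta):=\limsup_{r\downarrow0}\|T_r\eta\|\le\|\pi_*\eta\|$.
\end{lemma}
\begin{proof}
Note that $N$ is a seminorm bounded by $\|\cdot\|$. Let $Y$ be a smooth field whose flow preserves $\nu$, and put $\tau_Y(x,v)=(x,v+Y(x))$. We claim that
\begin{equation}\label{eq:translate}
N\big((\tau_Y)_*\eta-\eta\big)=0,\qquad \eta\in\mathcal M .
\end{equation}
By density we may assume that $\eta$ has a continuous, compactly supported density. In the integral over $\nu(dx)$ that defines $T_r\eta$, substitute $e^{rY}x$ for $x$, and identify the two tangent spaces by parallel transport. As $r\downarrow0$,
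\[
r^{-1}\exp_x^{-1}\exp_{e^{rY}x}(rv)\to v+Y(x)
\]
in $C^1$ on bounded sets of $v$. So for each $x$ the contributions to $T_r\eta$ and $T_r(\tau_Y)_*\eta$ differ by $o(1)$ in norm. Dominated convergence gives \eqref{eq:translate}.

Now fix $\eta$. By the Hahn--Banach theorem there is a measurable $u$ with $|u|\le1$ such that $\int u\,d\eta=N(\eta)$ and $|\int u\,d\eta'|\le N(\eta')$ for all $\eta'\in\mathcal M$. By \eqref{eq:translate}, $u\circ\tau_Y=u$ almost everywhere. Use this for the rational multiples of the fields $\phi_*X_i$, with $\phi$ in a countable $C^1$-dense subset of $G$. For $\nu$-almost every $x$, the function $u(x,\cdot)$ is then invariant under a dense subgroup of $E_x$, and hence under $E_x$. So $u$ factors through $\pi$ almost everywhere, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dyn}(ii)]
By the Wong--Zakai theorem for flows \cite[Section 5.7]{Kun90}, $\phi_t$ lies almost surely in the $C^1$-closure of $G$. It therefore fixes every $G$-invariant element of $L^2(\mu)$. As $\gamma>0$, the system is ergodic. The set $Z=\{x:E_x\ne T_xM\}$ is closed, invariant and different from $M$, so $\mu(Z)=0$.

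Suppose that a trapped measure exists. Its support is $G$-invariant, so $E_x\subset F$ for every $(x,F)$ in the support. After conditioning on an invariant set, we may assume that $E_x$ has constant codimension $k\in\{1,2\}$. Let $\tilde\nu$ be the resulting law of the flag $\omega=(x,E_x,F)$, and let $\nu$ be the law of $x$. Then $\nu(Z)=1$. The measure $\tilde\nu$ is a $G$-invariant measure on a compact flag bundle, so it is almost surely preserved by $\phi_t$.

Choose measurably an orthonormal basis of $E_x^\perp\cong T_xM/E_x$ whose first $k-1$ vectors span $F/E_x$. If $\phi$ preserves $\tilde\nu$, then $D\phi$ induces a matrix $b(\phi,\omega)$ between the bases at $\omega$ and $\phi\omega$. Because $k\le2$, this matrix is upper triangular. Also
\[
\|b(\phi,\omega)^{\pm1}\|\le\Lambda(\phi):=\max\big(\sup\|D\phi\|,\sup\|D\phi^{-1}\|\big).
\]

Fix $\varepsilon>0$. The upper triangular group is solvable, hence amenable. Averaging the images of a bump function against a compactly supported Reiter density on this group gives a compactly supported probability density $\vartheta$ on $\R^k$ such that
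\[
\|b_*\vartheta-\vartheta\|_{L^1(\R^k)}\le\varepsilon\quad\text{for all upper triangular $b$ with }\|b^{\pm1}\|\le1/\varepsilon .
\]
Let $\eta_\omega$ be the product of $\vartheta$ on $E_x^\perp$ and the uniform law on the unit ball of $E_x$. Put $\eta=\int\eta_\omega\,d\tilde\nu(\omega)\in\mathcal M$. If $\phi$ preserves $\tilde\nu$ and $\Lambda(\phi)\le1/\varepsilon$, then
\[
\big\|\pi_*\big((D\phi)_*\eta-\eta\big)\big\|\le\int\|b(\phi,\omega)_*\vartheta-\vartheta\|_{L^1(\R^k)}\,d\tilde\nu(\omega)\le\varepsilon .
\]
The maps $v\mapsto r^{-1}\exp_{\phi(x)}^{-1}\phi(\exp_x(rv))$ converge to $D\phi(x)$ in $C^1$ on bounded sets. Hence $\|\phi_*T_r\eta-T_r(D\phi)_*\eta\|\to0$, and Lemma \ref{lem:flat} gives
\[
\limsup_{r\downarrow0}\|\phi_*T_r\eta-T_r\eta\|\le\varepsilon .
\]

For small $r$ we can write $T_r\eta=f_r^2\mu$, with $f_r\ge0$ and $\|f_r\|=1$. The function $f_r$ is supported within distance $O(r)$ of the closed null set $Z$, so $\int f_r\,d\mu\to0$. Moreover,
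\[
\|f_r\circ\phi_t-f_r\|^2\le\|f_r^2\circ\phi_t-f_r^2\|_1=\|(\phi_t)_*T_r\eta-T_r\eta\|\le2 .
\]
By Jensen's inequality and Fatou's lemma, for each $t\le1$,
\[
\limsup_{r\downarrow0}\|P_tf_r-f_r\|^2\le\delta_\varepsilon^2:=\varepsilon+2\,\Pb\Big(\sup_{s\le1}\Lambda(\phi_s)>1/\varepsilon\Big).
\]
Test the definition of $\gamma$ on $A_1f_r-\int f_r\,d\mu$, whose image under $L$ is $P_1f_r-f_r$. Letting $r\downarrow0$ gives $\gamma(1-\delta_\varepsilon)\le\delta_\varepsilon$. Since $\delta_\varepsilon\to0$ as $\varepsilon\downarrow0$, this contradicts $\gamma>0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Hypoelliptic steady states}
The stationary density of a hypoelliptic diffusion is rarely explicit, and it may vanish on an open set. A Poincar\'e inequality therefore cannot be obtained by comparison with volume. It does follow from Theorem \ref{thm:gap}.

\begin{corollary}
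Suppose that the brackets $X_\alpha$ span every tangent space. Then every ergodic invariant measure $\mu$ satisfies $\Var_\mu(f)\le K\sum_{i=0}^m\|X_if\|^2$ for some $K<\infty$ and all smooth $f$.
\end{corollary}
\begin{proof}
We may assume that $\mu$ is not a point mass. By \eqref{eq:ks}, $P_1$ maps the unit ball of $L^\infty(\mu)$ to uniformly Lipschitz functions. Let $\Pi_n$ be the conditional expectations onto finite partitions with mesh tending to zero. Then $(1-\Pi_n)P_1$ tends to zero in norm on $L^\infty(\mu)$ and is bounded on $L^1(\mu)$. By interpolation, $P_1$ is compact on $L^2(\mu)$.

If centered unit vectors satisfied $Lf_n\to0$, then $f_n-P_1f_n\to0$. A subsequence would converge to a nonconstant invariant function, contrary to ergodicity. So $\gamma>0$, and Theorem \ref{thm:gap}(i) gives $\lambda>0$.
\end{proof}

\subsection{The shear with vanishing noise}\label{sec:shear}
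In Example \ref{ex:shear}, let $X_0=\sin y\,\partial_x$ and $X_1=\sin^kx\,\partial_y$ with $k\ge1$. For a bump function $g$, the functions $r^{-1}g(x/r,y/r)$ are bounded in graph norm, have constant norm, and tend weakly to zero as $r\downarrow0$. So the resolvent is not compact.

Let $k=1$. Away from the four common zeros, the fields $X_0$, $X_1$ and
\[
[X_0,X_1]=\sin y\cos x\,\partial_y-\sin x\cos y\,\partial_x
\]
span the tangent plane. The system is therefore ergodic, and a trapped measure must lie over the common zeros. There the linearizations are the shears $\pm y\partial_x$ and $\pm x\partial_y$. Each has only one invariant probability measure on the projective line, the point mass at its fixed direction. These directions differ, so $\gamma>0$ by Theorem \ref{thm:dyn}(i).

Let $k\ge2$. Now $X_1$ has zero linearization at the origin, and the point mass at the horizontal line there is trapped. Theorem \ref{thm:dyn}(ii) gives $\gamma=0$.

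\subsection{A diffusion that is nowhere hypoelliptic}
Let $M=SL_2(\mathbb C)/\Gamma$ for a cocompact lattice $\Gamma$, with Haar measure. Let $X_0$ and $X_1$ generate the left actions of the upper and lower unipotent subgroups of $SL_2(\R)$. At every point their brackets span three of the six dimensions, and each path stays in a null set.

The system is ergodic by Moore's theorem. A trapped measure would project to an $SL_2(\R)$-invariant probability measure on the lines in the dual of $\mathfrak{sl}_2(\mathbb C)/\mathfrak{sl}_2(\R)$. In this irreducible representation each of the two unipotent subgroups has one fixed line, which attracts all others, and the two lines differ. So there is no trapped measure, and \eqref{eq:xu} holds with $\gamma>0$.

\subsection{Sharpness of the hypotheses}

\begin{example}[Codimension three]
On $\T^3$ take $X_0=\sin y\,\partial_x$, $X_1=\sin x\,\partial_y$ and $X_2=\sin^2x\,\partial_z$. The fields span at a generic point, and the point mass at the horizontal plane over the origin is trapped. We show that $\gamma>0$ nonetheless.

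Let $\bar f(z)=\sum_jc_je^{ijz}$ be the average of $f$ over $(x,y)$. Section \ref{sec:shear} and Theorem \ref{thm:gap}(i), applied on each horizontal torus, give $\|f-\bar f\|^2\le C\cD(f)$. Hence for $t\le1$,
\[
\|\bar f\circ e^{tX_2}-\bar f\|\le\|X_2f\|+2\|f-\bar f\|\le C\sqrt{\cD(f)} .
\]
The square of the left side has integral $\sum_j\beta_j|c_j|^2$ over $t\in[0,1]$, where $\beta_j$ is the average of $|e^{ijt\sin^2x}-1|^2$ over $t$ and $x$. We have $\beta_j>0$ for $j\ne0$, and $\beta_j\to2$ as $|j|\to\infty$. So $\Var_\mu(\bar f)\le C\cD(f)$ and $\lambda>0$. The fields are analytic, and Theorem \ref{thm:gap}(i) gives $\gamma>0$.
\end{example}

\begin{example}[A smooth system with $\lambda>0$ and $\gamma=0$]
We construct a drift that oscillates so rapidly in the noise direction that the noise averages it out. Let $M=(\R/\mathbb Z)\times\T$, with coordinates $(x,y)$. For $0<x<1$ put $\delta=x(1-x)$, and introduce the coordinate $s\in\R$ by $ds=e^{1/\delta}dx$ and $s(1/2)=0$. Let $w(s)$ be smooth and positive, with $w(s)=e^{-|s|}$ for $|s|\ge1$. Define
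\[
b=\varepsilon_0\,\delta^2\sin\Big(\frac{\sin y}\delta\Big),\qquad
\rho=w+\partial_s(wb),\qquad a=\frac w\rho\,\partial_y^2b ,
\]
where $\varepsilon_0>0$ is so small that $1/2\le\rho/w\le2$. Take $X_0=a\,\partial_s$ and $X_1=\partial_y$.

Each derivative of $a$ in $(x,y)$ is bounded by a power of $1/\delta$. So $X_0=e^{-1/\delta}a\,\partial_x$ extends smoothly by zero across $x=0$. We have $\partial_y^2\rho=\partial_s(a\rho)$, and $a\rho\to0$ as $|s|\to\infty$. Hence the probability measure $\mu$ proportional to $\rho\,ds\,dy$ is invariant.

As $|s|\to\infty$, the functions $b$, $\partial_sb$ and $\rho/w-1$ tend to zero uniformly in $y$, while
\[
\partial_y^2b=-\varepsilon_0\cos^2y\,\sin\Big(\frac{\sin y}\delta\Big)+O(\delta).
\]
Thus $\int a^2\,dy$, which is positive for each $s$, is bounded below. Also $a$ and $\partial_sa$ are bounded.

\emph{The gap vanishes.} Let $g\ne0$ be smooth and supported in $[0,1]$. Put $g_n(s)=g(s-n)$ and $f_n=g_n-bg_n'$. Then
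\[
Lf_n=(a-\partial_y^2b)\,g_n'-a\,\partial_s(bg_n')\to0
\]
uniformly, and $\rho\asymp e^{-n}$ on the support of $f_n$. So $\|Lf_n\|_p/\|f_n\|_p\to0$. The supports have measure tending to zero, so centering has no effect in the limit, and $\gamma=0$. Furthermore, $X_0f_n=ag_n'+o(1)$ uniformly. If \eqref{eq:cz} held, letting $n\to\infty$ would give $\|g'\|_{L^p[0,1]}\le C\|g\|_{L^p[0,1]}$ for all such $g$, which is false.

\emph{The Poincar\'e inequality holds.} By the bounds on $a$, there are $h,c>0$ with the following property. For each $s$-interval $I$ of length $2h$, there is a set $Y_I\subset\T$ of measure at least $c$ with $|a|\ge c$ on $I\times Y_I$. Let $F(s)$ be the average of $f(s,\cdot)$ over $Y_I$. For $s\in I$,
\[
\int|f-F|^2\,dy\le C\int|X_1f|^2\,dy,\qquad |F'|^2\le C\int|X_0f|^2\,dy .
\]
Consequently,
\[
\inf_{c'\in\R}\int_{I\times\T}|f-c'|^2\,ds\,dy\le C\int_{I\times\T}\big(|X_0f|^2+|X_1f|^2\big)\,ds\,dy .
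\]
Let $m_j$ be the Lebesgue average of $f$ over $[jh,(j+1)h]\times\T$, where $\rho\asymp e^{-h|j|}$. The last display controls both $|m_{j+1}-m_j|^2$ and the deviation of $f$ from $m_j$ on this cell. Combining it with the discrete Hardy inequality
\[
\sum_je^{-h|j|}|m_j-m_0|^2\le C\sum_je^{-h|j|}|m_{j+1}-m_j|^2
\]
gives $\|f-m_0\|^2\le C\cD(f)$. Hence $\lambda>0$.
\end{example}

\appendix
\section{Omitted details}\label{app}

\subsection{Proof of Lemma \ref{lem:ks}}
We follow the method of \cite{KS87,Kus03}. To apply the usual results on flows and Malliavin calculus \cite{Kun90,Nua06}, embed $M$ in a Euclidean space and extend all coefficients with compact support. The bracket relations are used only on $M$, which the flow preserves.

Let $\cA$ be the set of words of weight at most $\ell$. Choose smooth $\cA\times\cA$ matrices $c_0,\dots,c_m$ with $X_{\alpha i}=\sum_\beta c_i^{\alpha\beta}X_\beta$. Whenever $\alpha i\in\cA$, take $c_i^{\alpha\beta}=\mathbf 1_{\{\beta=\alpha i\}}$.

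\emph{Scaling.} Replace $X_0$ by $tX_0$ and each noise field $X_i$ by $\sqrt tX_i$. This turns $P_t$ into the time-one operator and multiplies $W$ by $t^{w/2}$. Each nonzero entry $c_i^{\alpha\beta}$ is multiplied by $t^{(|\alpha i|-|\beta|)/2}\le1$. It therefore suffices to prove \eqref{eq:ks} for $t=1$, with constants that depend only on upper bounds for the derivatives of the $X_i$ and $c_i$.

\emph{Transport of brackets.} For $x\in M$, let $a_s$ be the invertible matrix that solves
\[
da_s=c_0(\phi_s(x))\,a_s\,ds+\sqrt2\sum_{i=1}^mc_i(\phi_s(x))\,a_s\circ dB_s^i,\qquad a_0=I .
\]
The pulled-back vectors $(D\phi_s(x))^{-1}X_\alpha(\phi_s(x))$ solve the same linear equation. So they equal $\sum_\beta a_s^{\alpha\beta}X_\beta(x)$, and
\begin{equation}\label{eq:pull}
(X_\alpha f)(\phi_s(x))=\sum_\beta a_s^{\alpha\beta}\,X_\beta(f\circ\phi_s)(x).
\end{equation}
Since $a_s^{-1}$ has moments of all orders, inverting \eqref{eq:pull} and applying Cauchy--Schwarz proves \eqref{eq:comm}.

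Put $F=f\circ\phi_1$ and $h_\beta=(\sqrt2\,a_s^{i\beta})_{1\le i\le m,\,s\le1}\in L^2([0,1];\R^m)$. The usual formula for the Malliavin derivative $\mathsf D$ of a flow gives
\begin{equation}\label{eq:mall}
\mathsf DF(x)=\sum_\beta h_\beta\,X_\beta F(x).
\end{equation}
Let $\mathsf G$ be the Gram matrix of the $h_\beta$.

\emph{Invertibility.} We show that $\mathsf G^{-1}$ has all moments, uniformly in $x$. Fix a unit vector $u\in\R^\cA$ and put $z_s=a_su$. Then $u^{T}\mathsf Gu=2\sum_{i\ge1}\int_0^1(z_s^i)^2\,ds$. Each $z^\alpha$ is an It\^o process. If $\alpha i\in\cA$ with $i\ge1$, its $i$-th diffusion coefficient is $\sqrt2z^{\alpha i}$. If $\alpha0\in\cA$, its drift is $z^{\alpha0}+\sum_{i\ge1}z^{\alpha ii}$. In all cases, the $1/3$-H\"older norms of $z^\alpha$ and of its coefficients have bounded moments of every order.

Norris's lemma, in the form of \cite[Lemma 4.11]{Hai11}, applies to such processes. It gives a universal $\theta>0$ such that, outside an event of probability $O(\varepsilon^N)$ for every $N$, the bound $\sup|z^\alpha|<\varepsilon$ forces the drift and diffusion coefficients to be bounded by $\varepsilon^\theta$.

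Suppose $u^T\mathsf Gu\le\varepsilon$, and discard finitely many events of this size. Interpolation with the H\"older norm bounds each $\sup|z^i|$ by a positive power of $\varepsilon$. Norris's lemma extends this to every $z^\alpha$, by induction on the weight. Among words of equal weight, we treat those ending in a nonzero letter first. For small $\varepsilon$ the conclusion contradicts $|z_0|=1$. Hence $\Pb(u^T\mathsf Gu\le\varepsilon)\le C_N\varepsilon^N$, uniformly in $u$ and $x$. The moment bounds follow from \cite[Lemma 2.3.1]{Nua06}.

\emph{Integration by parts.} Put $k_\alpha=\sum_\beta(\mathsf G^{-1})_{\alpha\beta}h_\beta$. By \eqref{eq:mall}, $X_\alpha F=\langle\mathsf DF,k_\alpha\rangle$. Let $\mathcal K$ be the algebra of random fields $\Phi(x)$ whose mixed spatial and Malliavin derivatives, of every order including zero, have all moments bounded uniformly in $x$. It contains the entries of $a_1$ and $\mathsf G^{-1}$. It is stable under $X_\alpha$ and under $\Phi\mapsto\mathsf D^*(\Phi k_\alpha)$, where $\mathsf D^*$ is the Skorokhod integral. For $\Phi\in\mathcal K$, duality and \eqref{eq:pull} give
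\begin{align*}
X_\alpha\E[\Phi F]&=\E\big[\big(X_\alpha\Phi+\mathsf D^*(\Phi k_\alpha)\big)F\big],\\
\E\big[\Phi\,(X_\alpha f)\circ\phi_1\big]&=\sum_\beta\E\big[\mathsf D^*(\Phi a_1^{\alpha\beta}k_\beta)\,F\big].
\end{align*}
Start from $\Phi=1$ and iterate. Both $WP_1f$ and $P_1Wf$ take the form $\E[\Phi\,f\circ\phi_1]$, with $\Phi\in\mathcal K$ not depending on $f$. H\"older's inequality gives \eqref{eq:ks}. \qed

\end{document}
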